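# On the Largest Gain over Sorting in Ranking Recovery under Hamming Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many more items than sorting a decoder can rank correctly from a noisy data vector. The data is exchangeable with distinct entries, and the additive noise is i.i.d. with a Pólya frequency density (e.g., Gaussian, Laplace, or exponential). First, it is shown that, given the observation, the expected advantage of any decoder over a random guess is at most $e=2.718\ldots$ times that of sorting. The proof rests on a sharp trace inequality for doubly stochastic matrices with nonnegative $2\times2$ minors, and it also yields a lower bound on the error probability of every decoder under Hamming distortion. Then, the factor $e$ is shown to be the best possible. For Gaussian noise, it is approached with i.i.d. data on an open set of observations, where no decoder that ignores the data distribution can guarantee a smaller factor. For exponential noise, it is approached with uniform data and without conditioning. In particular, the optimality of sorting stated in [Jeong, ISIT 2022] fails for the Hamming distance, and the factor $e$ replaces it.**

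## I. Introduction

A collector who receives noisy scores, for instance scores perturbed for privacy, usually ranks the items by sorting these scores. The rule is fast and requires no knowledge of the data distribution. It is therefore important to know how much a better decoder could gain.

Jeong, Cardone and Dytso [1] introduced *approximate* ranking recovery, where an estimate is accepted if it lies within a given distance of the true ranking. For exchangeable data and isotropic Gaussian noise, their Theorem 1 states that sorting minimizes the error probability at every distortion threshold. For the Hamming distance, which counts the wrongly ranked items, this statement is false (see Section II). The question is then how large the gain over sorting can be.

We measure this gain by the number of correctly ranked items. We first prove (see Section III) that every doubly stochastic matrix $M$ with nonnegative $2\times2$ minors satisfies
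$$\sum_i M_{i,c(i)}-1\le e\,(\operatorname{tr}M-1)$$
for every permutation $c$. We deduce a converse for all exchangeable data with distinct entries and all i.i.d. Pólya frequency noise, in every dimension and at every noise level. If some decoder ranks $k$ items correctly with high probability and $k\to\infty$, then sorting ranks at least $(1/e-o(1))k$ items correctly with high probability.

We then construct (see Section IV) i.i.d. data for which a cyclic shift of the sorted ranking asymptotically gains the full factor $e$. With Gaussian noise this happens on an open set of observations, and with exponential noise it happens with probability tending to one. The Gaussian construction also shows that sorting has the best worst-case factor, over data distributions and observations, among all decoders that do not know the data distribution.

### A. Related Work

The optimality of sorting for *exact* recovery was studied in [2]–[4]. The closest earlier work on the number of correct ranks concerns the re-pairing of a broken sample, introduced by DeGroot, Feder and Goel [5]. For densities with monotone likelihood ratio, Chew [6] showed that the sorted pairing has more correct pairs on average than a random pairing. Under a stronger positivity assumption, our Theorem 2 compares it with the *optimal* pairing. We know of no earlier constant-factor comparison of these two quantities. In planted matching, the distinction between the most likely matching and the estimator that minimizes Hamming loss is standard [7], and one-dimensional posterior marginals were recently studied in [8].

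The largest diagonal sum of a doubly stochastic matrix was bounded from below by Marcus and Ree [9]; see [10] for recent work. Our upper bound is a matrix analogue of Fradelizi's inequality [11], which says that a log-concave density on $\mathbb R$ never exceeds $e$ times its value at the mean. Similarly, Lemma 3 is an analogue of Grünbaum's inequality [12]. Those results correspond to translation-invariant kernels, whereas our matrices have no such invariance. Lemma 1 is a probabilistic form of a decomposition due to Stembridge [13], and Lemma 2 uses the negative correlation familiar from the symmetric exclusion process [14]. We include proofs of both.

## II. Notation and Problem Formulation

### A. Notation and Definitions

We write $[a:b]=\{a,\ldots,b\}$ and assume $n\ge2$. For $\mathbf x\in\mathbb R^n$ with distinct entries, $(\mathbf{r_x})_i$ is the rank of $x_i$, with rank $1$ for the smallest entry. The Hamming distance $\mathsf d_H$ counts the coordinates in which two rankings differ. For an $n\times n$ matrix $M$, we let
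$$\operatorname{mt}(M)=\max_c\sum_{i=1}^n M_{i,c(i)},$$
where $c$ ranges over the permutations of $[1:n]$.

**Definition 1.** *A nonnegative matrix is* TP$_2$ *if all its $2\times2$ minors are nonnegative, and* totally nonnegative *if all its minors are. A density $f$ is a* Pólya frequency (PF) density *if the matrix $(f(y_i-x_j))_{i,j}$ is totally nonnegative for all finite increasing sequences $(x_j)$ and $(y_i)$.*

**Definition 2.** *Place objects $1,\ldots,n$ in positions $1,\ldots,n$, and fix a finite sequence of intervals of positions. For each interval in turn, rearrange its objects uniformly at random, independently of the past. If $\pi(i)$ is the final position of object $i$, we call $\pi$ an* interval shuffle. *Its* marginal matrix *is $M_{ij}=\Pr(\pi(i)=j)$.*

The inverse of an interval shuffle is again an interval shuffle, with the sequence of intervals reversed.

### B. Preliminaries and Known Results

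We use the following classical facts.

- The Gaussian, Laplace, logistic and exponential densities are PF densities [15].
- Every square totally nonnegative matrix is a product of nonnegative matrices, each of which is lower or upper bidiagonal [16], [17, Ch. 2].
- A product of TP$_2$ matrices is TP$_2$ (Cauchy–Binet).
- Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff).

### C. Ranking Recovery under Hamming Distortion

The observation is
$$\mathbf Y=\mathbf X+\mathbf N, \tag{1}$$
where $\mathbf X\in\mathbb R^n$ is exchangeable with almost surely distinct entries. The noise $\mathbf N$ is independent of $\mathbf X$ and has i.i.d. entries with a PF density $f$. The noise in [1] is $\mathbf N\sim\mathcal N(\mathbf 0_n,\sigma^2I_n)$.

A decoder $\phi$, possibly randomized, maps $\mathbf Y$ to a ranking. Its number of correct ranks and its error probability at threshold $\ell$ are
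$$C(\phi)=n-\mathsf d_H(\mathbf{r_X},\phi(\mathbf Y)),\qquad P_e(\phi,\ell)=\Pr(C(\phi)<n-\ell).$$
A uniformly random guess has one correct rank on average, so $\mathbb E[C(\phi)\mid\mathbf Y]-1$ is the advantage of $\phi$ over guessing. As in [1], sorting is denoted by $\phi_{\rm lin}(\mathbf y)=\mathbf{r_y}$. The *shifted decoder* $\phi_s$ adds $s$ to every entry of $\mathbf{r_y}$, modulo $n$ with values in $[1:n]$.

**Example 1.** *Let $n=4$ and $\ell=3$, and let the noise be standard Gaussian. Let $\mathbf X$ be a uniformly random arrangement of $(K,K^2,K^3,K^4)$ with $K>1$, and take $y_i=-K^{-i-3/2}$. The posterior probability of a ranking $\tau$ is proportional to $\exp(-\sum_iK^{\tau_i-i-3/2})$. As $K\to\infty$, the posterior becomes uniform on*
$$\{1234,\ 1243,\ 1324,\ 1342,\ 2134,\ 2143,\ 2314,\ 2341\}.$$
*Sorting outputs $1234$ and errs on $2143$ and $2341$, whereas the output $2341$ errs only on $1234$. For large $K$, the strict improvement persists near $\mathbf y$, so sorting is not optimal.*

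The step that fails in [1] is its Lemma 1: a ball that contains the most likely ranking need not have the largest posterior mass. The low-noise result [1, Theorem 2] is not affected.

## III. A Converse for Every Decoder

We first reduce the decoding problem to a question about matrices. Let $\pi(i)$ be the true rank of the item whose observed rank is $i$. Given $\mathbf Y$, the output of a decoder is a guess $c$ of $\pi$, and the number of correct ranks is
$$A_c=|\{i:\pi(i)=c(i)\}|. \tag{2}$$
Sorting corresponds to $c=\mathrm{id}$.

**Lemma 1.** *In the model (1), there is a random variable $\Omega$, on a possibly enlarged probability space, that determines $\mathbf Y$ and is such that $\pi$ is an interval shuffle conditionally on $\Omega$.*

*Proof:* Condition on $\mathbf Y$ and on the sorted data $x_1<\cdots<x_n$, and let $y_1<\cdots<y_n$ be the sorted observations. By exchangeability, the probability of $\pi$ is proportional to $\prod_i\Lambda_{i,\pi(i)}$, where $\Lambda_{ij}=f(y_i-x_j)$. Write $\Lambda=D_1\cdots D_m$ with nonnegative bidiagonal factors.

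Expanding the matrix product expresses $\prod_i\Lambda_{i,\pi(i)}$ as a sum over families of $n$ paths on the sites $[1:n]$. Path $i$ goes from $i$ to $\pi(i)$ in $m$ steps. A move $a\to a'$ at step $l$ has weight $(D_l)_{aa'}$, and the weight of a family is the product over all its moves. Given $\pi$, draw a family with probability proportional to its weight. Let $\Omega$ consist of $\mathbf Y$, the sorted data, and the number of paths that make each move at each step.

All families with these counts have equal weight, so the family is uniform given $\Omega$. It can be generated step by step, by dividing the paths at each site uniformly among the outgoing moves in the prescribed numbers. Indeed, the number of possible divisions depends only on $\Omega$.

Keep the paths in a list ordered by their current site. The paths at one site occupy an interval of the list that is determined by $\Omega$. To divide them, shuffle this interval and send the first ones to the lower destination. Since $D_l$ is bidiagonal, the list remains ordered by site. At the start and at the end each site holds one path, so positions in the list coincide with sites. Hence, $\pi$ is an interval shuffle. ■

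**Lemma 2.** *The marginal matrix $M$ of an interval shuffle is doubly stochastic and TP$_2$. Moreover, $\operatorname{Var}(A_c)\le4\operatorname{mt}(M)$ for every permutation $c$.*

*Proof:* The matrix $M$ is a product of matrices that average the coordinates in an interval and fix the others. Each factor is doubly stochastic and TP$_2$, and hence so is $M$.

Fix two objects $i\ne j$, and let $\chi_a$ indicate that position $a$ holds one of them. We claim that $\mathbb E[\chi_a\chi_{a'}]\le\mathbb E[\chi_a]\mathbb E[\chi_{a'}]$ for all $a\neq a'$ at all times. Initially, equality holds. Suppose that an interval $I$ is shuffled.

- If neither position is in $I$, nothing changes.
- If exactly one is in $I$, both sides are averaged over that position.
- If both are in $I$, the new left side is at most the mean of the old products $\mathbb E[\chi_u]\mathbb E[\chi_v]$ over distinct $u,v\in I$. By Cauchy–Schwarz, this is at most $(|I|^{-1}\sum_{u\in I}\mathbb E[\chi_u])^2$, which is the new right side.

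This proves the claim. With $B_{ij}=M_{i,c(j)}$, it gives
$$\Pr(\pi(i)=c(i),\ \pi(j)=c(j))\le(B_{ii}+B_{ji})(B_{ij}+B_{jj}).$$
Let $\mu=\mathbb E[A_c]=\operatorname{tr}B$. Summing over $i\neq j$ yields
$$\mathbb E[A_c(A_c-1)]\le\mu^2+2\mu+\sum_{i,j}B_{ij}B_{ji}.$$
Birkhoff's theorem applied to $B^{\mathsf T}$ bounds the last sum by $\operatorname{mt}(B)=\operatorname{mt}(M)$. Thus, $\operatorname{Var}(A_c)\le3\mu+\operatorname{mt}(M)\le4\operatorname{mt}(M)$. ■

We next introduce the quantities used in the trace inequality. Let $M$ be a doubly stochastic TP$_2$ matrix with positive entries, and fix a permutation $c$. For $w\in[2:n]$, define
$$p_w=\sum_{j\ge w}M_{w-1,j},\qquad q_w=\sum_{j\ge w}M_{wj}.$$
With $q_1=1$, we have $p_w=q_{w-1}-M_{w-1,w-1}$ and $q_n=M_{nn}$. Hence,
$$\sum_{w=2}^n(q_w-p_w)=\operatorname{tr}M-1. \tag{3}$$
The ratio $M_{wj}/M_{w-1,j}$ is nondecreasing in $j$. Fix any $t_w$ such that this ratio is at most $t_w$ for $j<w$ and at least $t_w$ for $j\ge w$. Then,
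$$\frac{1-q_w}{1-p_w}\le t_w\le\frac{q_w}{p_w}, \tag{4}$$
and in particular $p_w\le q_w$. Set
$$\gamma_w=\max\Big\{1,\sqrt{t_wq_w/p_w}\Big\},\qquad a_1=1,\qquad a_w=\gamma_wa_{w-1}.$$
Since $\gamma_w\ge t_w$ by (4), we have
$$\frac{M_{ij}}{a_i}\le\frac{M_{uj}}{a_u}\qquad\text{for } j\le u\le i. \tag{5}$$

The next lemma, proved in Appendix A, bounds the weight that $c$ collects across the cut between $w-1$ and $w$. It is the source of the constant $e$.

**Lemma 3.** *In this setting, for every $w\in[2:n]$,*
$$S_w:=\sum_{i:\,c(i)<w\le i}\frac{a_w}{a_i}M_{i,c(i)}\le(e-1)\min\{q_w,1-q_w\}.$$

We can now prove the first main result.

**Theorem 1.** *Every doubly stochastic TP$_2$ matrix $M$ satisfies*
$$\operatorname{mt}(M)-1\le e\,(\operatorname{tr}M-1). \tag{6}$$

*Proof:* For $0<\delta\le1/3$, let $W$ be the tridiagonal doubly stochastic matrix whose subdiagonal and superdiagonal entries all equal $\delta$. It is TP$_2$. Hence $W^nM$ is positive, doubly stochastic and TP$_2$, and it tends to $M$ as $\delta\to0$. We may therefore assume that $M$ is positive.

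Fix $c$. If $j=c(i)<i$, then (5) with $u=j$ gives
$$M_{ij}-M_{jj}\le\Big(1-\frac{a_j}{a_i}\Big)M_{ij}=\sum_{w=j+1}^i\Big(1-\frac1{\gamma_w}\Big)\frac{a_w}{a_i}M_{ij}.$$
Summing over these $i$ and using Lemma 3, we obtain
$$\sum_{i:\,c(i)<i}(M_{i,c(i)}-M_{c(i),c(i)})\le(e-1)\sum_{w=2}^n\Big(1-\frac1{\gamma_w}\Big)\min\{q_w,1-q_w\}. \tag{7}$$
Reversing the order of both the rows and the columns preserves our assumptions. At each cut, it replaces $(p,q,t)$ by $(1-q,1-p,1/t)$. Hence, (7) for the reversed matrix reads
$$\sum_{i:\,c(i)>i}(M_{i,c(i)}-M_{c(i),c(i)})\le(e-1)\sum_{w=2}^n\Big(1-\frac1{\gamma'_w}\Big)\min\{p_w,1-p_w\}, \tag{8}$$
where $\gamma'_w=\max\{1,\sqrt{(1-p_w)/(t_w(1-q_w))}\}$.

Dropping the index $w$, we claim that
$$\Big(1-\frac1\gamma\Big)\min\{q,1-q\}+\Big(1-\frac1{\gamma'}\Big)\min\{p,1-p\}\le q-p. \tag{9}$$
By (4), we have $\gamma\le q/p$ and $\gamma'\le(1-p)/(1-q)$. Each term on the left is therefore at most $q-p$, which proves (9) if $\gamma=1$ or $\gamma'=1$.

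Suppose that $\gamma,\gamma'>1$. The reversal exchanges the two terms and preserves $q-p$, so we may assume that $p+q\le1$. Then $p(1-p)\le q(1-q)$, and hence
$$\gamma\gamma'=\sqrt{\frac{q(1-p)}{p(1-q)}}\le\frac qp.$$
The AM–GM inequality gives $q/\gamma+p/\gamma'\ge2\sqrt{pq/(\gamma\gamma')}\ge2p$. Thus, the left side of (9) is at most $q+p-2p$, as claimed.

Adding (7) and (8), and using (9) and (3), we get
$$\sum_iM_{i,c(i)}-\operatorname{tr}M\le(e-1)(\operatorname{tr}M-1).$$
Maximizing over $c$ proves (6). ■

The second main result is the converse.

**Theorem 2.** *Let $\mathbf X$ be exchangeable with almost surely distinct entries, and let the noise in (1) be i.i.d. with a PF density. Then, every decoder $\phi$ satisfies*
$$\mathbb E[C(\phi)\mid\mathbf Y]-1\le e\,\big(\mathbb E[C(\phi_{\rm lin})\mid\mathbf Y]-1\big)\quad\text{almost surely}. \tag{10}$$
*Moreover, for all $k>0$ and $\epsilon\in(0,1)$,*
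$$P_e(\phi,n-k)\ge P_e\Big(\phi_{\rm lin},\,n-\frac{(1-\epsilon)k}{e}\Big)-\frac{120}{\epsilon^2k}, \tag{11}$$
*and (11) also holds conditionally on $\mathbf Y$.*

*Proof:* Condition on $\Omega$ from Lemma 1 and on the independent randomness of $\phi$. Let $M$ be the marginal matrix of $\pi$, and let $\mu=\operatorname{mt}(M)$. The mean of $C(\phi)$ is at most $\mu$, and that of $C(\phi_{\rm lin})$ is $\operatorname{tr}M$. By Lemma 2, Theorem 1 applies to $M$, and averaging gives (10).

Under the same conditioning, both variances are at most $4\mu$, and $\operatorname{tr}M\ge\mu/e$. If $\mu\le(1-\epsilon/2)k$, Chebyshev's inequality gives
$$\Pr(C(\phi)\ge k)\le\frac{16}{\epsilon^2k}.$$
If $\mu>(1-\epsilon/2)k$, it gives
$$\Pr\Big(C(\phi_{\rm lin})<\frac{(1-\epsilon)k}e\Big)\le\frac{4e^2\mu}{(\mu-(1-\epsilon)k)^2}\le\frac{16e^2}{\epsilon^2k},$$
because the middle expression decreases in $\mu$. Since $16e^2<120$, the conditional form of (11) holds in both cases. Averaging completes the proof. ■

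**Remark 1.** *The decoder in Theorem 2 may know the distributions of the data and of the noise. It may even know the sorted data, as in the broken sample problem [5], [6], since the sorted data is part of $\Omega$.*

## IV. Tightness of the Factor $e$

Both of our constructions rely on the following lemma, which is proved in Appendix B. Throughout this section, $\eta=1/\ln n$.

**Lemma 4.** *Fix $\theta\in(0,1/4]$, and let $b=n^\theta$, $k=n/b$ and $s=\lfloor(1-2\eta)b\rfloor$. Let either $\xi_j=j$ for all $j\in[1:n]$, or $\xi_1,\ldots,\xi_n$ be i.i.d. uniform on $[0,n]$. Let $Z_j=\xi_j+bE_j$, where the $E_j$ are i.i.d. exponential with mean one and independent of $\boldsymbol\xi$. Let $\pi(i)$ be the rank in $\boldsymbol\xi$ of the item with rank $i$ in $\mathbf Z$, and define $A_c$ by (2). Then, as $n\to\infty$:*

1. *$A_{\rm id}/k\to1/e$ and $A_{c_s}/k\to1$ in probability, where $c_s(i)=i+s$ modulo $n$.*
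2. *Uniformly in $c$, we have $\mathbb E[A_c]\le(1/e+\nu_b(c)+o(1))k$, where $\nu_b(c)$ is the fraction of indices $i$ with $\eta b<c(i)-i\le2b$.*

We start with the Gaussian model of [1].

**Theorem 3.** *Fix $\sigma>0$ and $\epsilon\in(0,1/4)$, and let $\mathbf N\sim\mathcal N(\mathbf 0_n,\sigma^2I_n)$ and $J=\lceil2/\epsilon\rceil$. For every sufficiently large $n$, there exist a nonempty open set $\mathcal Y\subset\mathbb R^n$ and, for each $v\in[1:J]$, a prior with i.i.d. Beta entries, a shift $s_v$ and a number $k_v\ge n^{3/4}$, such that the following hold for all $\mathbf y\in\mathcal Y$.*

1. *Under each prior $v$ and given $\mathbf Y=\mathbf y$, with probability at least $1-\epsilon$,*
$$C(\phi_{\rm lin})\le(1/e+\epsilon)k_v\qquad\text{and}\qquad C(\phi_{s_v})\ge(1-\epsilon)k_v.$$
*The same inequalities hold for the conditional means.*
2. *For every decoder $\phi$ that does not depend on $v$, even a randomized one, there is a prior $v$ under which*
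$$\mathbb E[C(\phi)\mid\mathbf Y=\mathbf y]\le(1/e+\epsilon)k_v.$$

*Proof:* Let $b_v=n^{v/(4J)}$, and define $k_v$ and $s_v$ from $b_v$ as in Lemma 4. For $K>1$, let the entries under prior $v$ be i.i.d. $\mathrm{Beta}(1/(b_v\ln K),1)$. Equivalently, $X_j=K^{-Z_j}$, where $Z_j$ is exponential with mean $b_v$.

Consider the observation $y^\star_j=-K^j$. Given $\mathbf Y=\mathbf y^\star$, the $Z_j$ are independent, with densities proportional to
$$e^{-z/b_v}\exp\Big(-\frac{K^{j-z}+K^{-2z}/2}{\sigma^2}\Big),\qquad z>0.$$
For fixed $n$ and $K\to\infty$, this function converges almost everywhere to $e^{-z/b_v}\mathbb 1_{\{z>j\}}$, and it is dominated by $e^{-z/b_v}$. Hence, the posterior of $\mathbf Z$ converges in total variation to the law of $(j+b_vE_j)_{j\in[1:n]}$.

Choose $K$ so that this distance is less than $1/n$ for every $v$. The posterior is continuous in $\mathbf y$ in total variation, because the data is bounded and the noise is Gaussian. Thus, the same bound holds on an open neighborhood $\mathcal Y$ of $\mathbf y^\star$ on which $\mathbf{r_y}=\mathbf r_{\mathbf y^\star}$. Replacing the posterior by its limit changes probabilities by at most $1/n$ and expected counts by at most one. We may therefore apply Lemma 4 with $\xi_j=j$.

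In that lemma, item $\pi(i)$ has the $i$-th smallest $Z$, so its rank in $\mathbf X$ is $n+1-i$. Given a ranking, let $c(i)$ be the item to which it assigns rank $n+1-i$. The ranking then has exactly $A_c$ correct entries. Since $(\mathbf{r_y})_j=n+1-j$, sorting corresponds to $c=\mathrm{id}$, and $\phi_s$ corresponds to $c_s$. Part 1 of Lemma 4 gives the probability statement and the lower bound on the mean of $C(\phi_{s_v})$. Part 2 gives the upper bound on the mean of $C(\phi_{\rm lin})$, as $\nu_b(\mathrm{id})=0$.

Finally, the intervals $(\eta b_v,2b_v]$ are disjoint for large $n$, so $\sum_v\nu_{b_v}(c)\le1$ for every $c$. If $c$ is drawn from a distribution that does not depend on $v$, then $\mathbb E[\nu_{b_v}(c)]\le1/J\le\epsilon/2$ for some $v$. Part 2 of Lemma 4 completes the proof. ■

With exponential noise, the full gap occurs at typical observations.

**Theorem 4.** *Let the data be i.i.d. uniform on $[0,n]$, and let the noise be i.i.d. exponential with mean $n^{1/4}$. Let $s=\lfloor(1-2\eta)n^{1/4}\rfloor$. For every fixed $\beta\in(1/e,1)$ and $\ell=n-\beta n^{3/4}$,*
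$$\lim_{n\to\infty}P_e(\phi_{\rm lin},\ell)=1\qquad\text{and}\qquad\lim_{n\to\infty}P_e(\phi_s,\ell)=0.$$

*Proof:* Apply part 1 of Lemma 4 with $\theta=1/4$, $\boldsymbol\xi=\mathbf X$ and $\mathbf Z=\mathbf Y$. ■

Two consequences follow.

**Corollary 1.** *The constant $e$ cannot be decreased in (6), (10) or (11). In (10) and in the conditional form of (11), this remains true for i.i.d. data and Gaussian noise of any fixed variance.*

*Proof:* For (10) and the conditional form of (11), use part 1 of Theorem 3 and note that $\Pr(\mathbf Y\in\mathcal Y)>0$. For (11) itself, use Theorem 4 with one value of $\beta$ near $1$ and one near $1/e$. A smaller constant in (6) would give a smaller constant in (10). ■

**Corollary 2.** *Fix Gaussian noise of variance $\sigma^2>0$. Suppose that a decoder $\phi$, defined for every $n$ and not depending on the prior, satisfies*
$$\mathbb E[C(\phi)\mid\mathbf Y]\ge\alpha\,\mathbb E[C(\psi)\mid\mathbf Y]\quad\text{almost surely}$$
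*for every $n$, every i.i.d. prior with a density, and every decoder $\psi$. Then $\alpha\le1/e$. Sorting achieves $\alpha=1/e$.*

*Proof:* Achievability follows from (10). Theorem 3 involves finitely many priors, each of which gives $\mathbf Y$ a positive density. Hence, the assumed inequality with $\psi=\phi_{s_v}$ holds for all $v$ at some common $\mathbf y\in\mathcal Y$. The two parts of that theorem give $\alpha(1-\epsilon)\le1/e+\epsilon$, and we let $\epsilon\to0$. ■

**Remark 2.** *The observations in Theorem 3 are atypical. For Gaussian noise, the best constant after averaging over $\mathbf Y$ is at most $e$ by Theorem 2, but we do not determine it. We also leave open whether Theorem 2 extends to all log-concave noise densities.*

## Appendix A
## Proof of Lemma 3

Fix $w$, and let $G_u=\sum_{j\ge w}M_{uj}$ for $u\in[1:n]$, so that $G_w=q_w$. The columns of $M$ sum to one, and hence $\sum_uG_u=n-w+1$. Equivalently,
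$$F:=\sum_{u<w}G_u=\sum_{u\ge w}(1-G_u)>0. \tag{12}$$
The TP$_2$ property has two consequences.

- **(P1)** For $j<w$, the ratio $M_{uj}/G_u$ is nonincreasing in $u$. This follows by summing the minors on columns $j$ and $j'$ over $j'\ge w$.
- **(P2)** For $u>w$, we have $G_u/G_{u-1}\le q_u/p_u$. Indeed, the two sides are averages of the nondecreasing ratios $M_{uj}/M_{u-1,j}$ with weights $M_{u-1,j}$, over $j\ge w$ and over $j\ge u$, respectively.

For $u\in[w:n]$, define
$$g_u=\mathbb 1_{\{c(u)<w\}}\frac{M_{u,c(u)}}{G_u},\qquad\rho_u=\frac{a_u}{G_u}\sum_{i\ge u:\,c(i)<w}\frac{M_{i,c(i)}}{a_i}.$$
Then $S_w=q_w\rho_w$ and $\rho_n=g_n$. For $u<n$,
$$\rho_u-g_u=\lambda_u\rho_{u+1},\qquad\lambda_u=\frac{G_{u+1}}{\gamma_{u+1}G_u}. \tag{13}$$

*Row sums.* By (5) and the injectivity of $c$, we have $G_u\rho_u\le\sum_{j<w}M_{uj}=1-G_u$, that is,
$$G_u(1+\rho_u)\le1. \tag{14}$$
For $u=w$, this gives $S_w\le1-q_w\le(e-1)(1-q_w)$. It remains to prove that $\rho_w\le e-1$.

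*Column sums.* Let $V_w=F+G_w$ and, for $w\le u<n$, let
$$\kappa_u=\max\Big\{1,\frac{G_{u+1}}{t_{u+1}G_u}\Big\},\qquad V_{u+1}=\kappa_uV_u+G_{u+1}.$$
We claim that $V_uM_{uj}/G_u\le\sum_{i\le u}M_{ij}$ for all $j<w\le u$. For $u=w$, this follows from (P1). The induction step follows from
$$\kappa_u\frac{M_{u+1,j}}{G_{u+1}}\le\frac{M_{uj}}{G_u},$$
which holds by (P1) if $\kappa_u=1$, and by $M_{u+1,j}\le t_{u+1}M_{uj}$ otherwise. Since each column sums to one, the claim gives
$$V_ug_u\le1. \tag{15}$$
Also, (P2) gives $\gamma_{u+1}^2\ge t_{u+1}G_{u+1}/G_u$, and therefore
$$\max\{1,\lambda_u^2\}\le\kappa_u. \tag{16}$$

*A potential function.* For $x\ge0$, let
$$h(x)=\int_0^x\min\{\ln(1+z),1\}\,\mathrm dz.$$
This function is strictly increasing and convex, with $h(e-1)=1$. Its derivative is concave and vanishes at zero, so $h'(\lambda x)\le\lambda h'(x)$ for $\lambda\ge1$. Hence,
$$h(\lambda x)\le\max\{1,\lambda^2\}\,h(x)\qquad\text{for all }\lambda\ge0. \tag{17}$$
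Moreover,
$$G_u(1-h(\rho_u))\le1-h'(\rho_u). \tag{18}$$
If $\rho_u>e-1$, the left side of (18) is negative and the right side is zero. Otherwise, (18) follows from (14) and the identity
$$1-h(x)=(1+x)(1-\ln(1+x)),\qquad 0\le x\le e-1.$$

Set $H_u=(V_u-G_u)h(\rho_u)$ for $u\in[w:n]$, and $H_{n+1}=0$. For $u<n$, equations (13), (16) and (17) give
$$V_uh(\rho_u-g_u)\le\kappa_uV_uh(\rho_{u+1})=H_{u+1}. \tag{19}$$
For $u=n$, the two ends of (19) are both zero. Thus, for all $u\in[w:n]$,
$$\begin{aligned}
H_u&\overset{(a)}{\le}V_uh(\rho_u-g_u)+V_ug_uh'(\rho_u)-G_uh(\rho_u)\\
&\overset{(b)}{\le}H_{u+1}+h'(\rho_u)-G_uh(\rho_u)\\
&\overset{(c)}{\le}H_{u+1}+1-G_u,
\end{aligned}$$
where (a) uses convexity, (b) uses (15) and (19), and (c) is (18). Summing over $u$ and using (12), we obtain $Fh(\rho_w)=H_w\le F$. Hence $h(\rho_w)\le1$, which means that $\rho_w\le e-1$. ■

## Appendix B
## Proof of Lemma 4

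Condition on the sorted entries of $\boldsymbol\xi$ and on the sorted entries $z_1<\cdots<z_n$ of $\mathbf Z$. Let
$$R_i=|\{j:\xi_j\le z_i\}|,\qquad L_i=R_i-i+1=|\{j:\xi_j\le z_i\le Z_j\}|.$$
The exponential likelihood is the same for all feasible pairings, so $\pi$ is uniform on $\{\pi:\pi(i)\le R_i\text{ for all }i\}$. It is generated by choosing $\pi(1),\pi(2),\ldots$ in turn, with $\pi(i)$ uniform among the $L_i$ unused elements of $[1:R_i]$.

Equivalently, one shuffles the intervals $[i:R_i]$ for $i=1,\ldots,n$ and lets $\pi(i)$ be the object that ends in position $i$. Hence $\pi^{-1}$, and therefore $\pi$, is an interval shuffle. The marginal matrix of $\pi$ is
$$M_{ij}=\frac{\mathbb 1_{\{j\le R_i\}}}{L_i}\prod_{l<i:\,R_l\ge j}\Big(1-\frac1{L_l}\Big). \tag{20}$$

Let $m=\lceil\sqrt n\rceil$, and let $\mathcal E$ be the event that $|L_i-b|\le\eta b$ for all $m<i\le n-m$. We first show that its unconditional probability is $1-O(1/n)$.

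Put $T=b\ln^2n$, so that $T=o(m)$. With probability $1-O(1/n)$, all $bE_j$ are at most $T$, and at most $m$ of the $\xi_j$ lie in $[0,T]\cup[n-T,n]$. In that case, $z_i\in[T,n]$ for all $m<i\le n-m$. Given $Z_l=z\in[T,n]$, the number of $j\ne l$ with $\xi_j\le z\le Z_j$ is a sum of independent Bernoulli variables. For the two choices of $\boldsymbol\xi$, its mean is, respectively,
$$\sum_{1\le j\le z,\ j\ne l}e^{-(z-j)/b}\qquad\text{and}\qquad\frac{n-1}{n}\,b\,(1-e^{-z/b}).$$
Both equal $b+O(1)$. Since $\eta^2b/\ln n\to\infty$, the Chernoff bound and a union bound over $l$ give $\Pr(\mathcal E)=1-O(1/n)$.

Now assume that $\mathcal E$ holds, and let $2m<i\le n-m$ and $0\le d<L_i$. For $l\le m$ and large $n$, we have $R_l\le R_{m+1}\le m+2b<i$. For $m<l<i$, we have $R_l=l+b+O(\eta b)$. Thus, for $j=i+d$, the product in (20) has $b-d+O(\eta b)$ factors, each equal to $1-(1+O(\eta))/b$. It follows that, uniformly,
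$$M_{i,i+d}=\frac{1+O(\eta)}{b}\,e^{d/b-1}. \tag{21}$$
Equation (20) also shows that $M_{ij}\le M_{ii}$ for $j<i$, and that $M_{ij}=0$ for $j\ge i+L_i$.

The remaining $3m$ rows contribute at most $3m=o(k)$ to any sum $\sum_iM_{i,c(i)}$. Since $s<L_i\le(1+\eta)b$ in the rows covered by (21), we obtain, on $\mathcal E$,
$$\operatorname{tr}M=(1/e+o(1))k,\qquad\sum_iM_{i,c_s(i)}=(1+o(1))k.$$
In those rows, $M_{i,c(i)}$ is at most $(1+o(1))/(eb)$ unless $\eta b<c(i)-i\le2b$, and it is always at most $(1+o(1))/b$. Hence, uniformly in $c$,
$$\sum_iM_{i,c(i)}\le(1/e+\nu_b(c)+o(1))k.$$
The complement of $\mathcal E$ contributes $O(1)$ to $\mathbb E[A_c]$, which proves part 2. The last display also gives $\operatorname{mt}(M)=O(k)$ on $\mathcal E$, so the conditional variance of every $A_c$ is $O(k)$ by Lemma 2. Chebyshev's inequality proves part 1. ■
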